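# Equilibrium-Free Control of Discrete-Time Nonlinear Systems with a Measured Port: An Exact Synthesis Condition and the Sharp Price of Not Knowing the Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when one controller can make a discrete-time nonlinear plant dissipative w.r.t. every point of a prescribed closed set of operating points, without being told which point applies. The plant is assumed to be exponentially detectable, and its port (disturbance input and performance output) to be measured with a delay of one sample. For $(Q,S,R)$ supply functions with $R\preceq0$, we show that the strict problem is solvable if and only if each convex combination of the shifted dissipation inequalities can be enforced on its own, with uniform constants. This determines the worst-case cost of not knowing the equilibrium. Let the operating points be Lipschitz in the constant disturbance, let $L$ be the Lipschitz constant of the steady-state map, and let $\gamma$ be the optimal $\ell_2$-gain when the operating point is known. Then the optimal equilibrium-free gain lies between $\max\{\gamma,L\}$ and $(1+\sqrt2)\max\{\gamma,L\}$. The factor drops to $\sqrt2$ if the constant disturbances form a convex set, and to $1$ if the steady-state map is also affine. All three factors are sharp. Finally, for a convex set and state feedback, a global differential matrix inequality at level $\gamma$ and a first-order filter give a universal shifted gain bound arbitrarily close to $\sqrt{\gamma^2+L^2}$.

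## 1 Introduction

A controller rarely knows the equilibrium around which it will operate, since that equilibrium is set by loads, references or a surrounding network. Equilibrium-independent dissipativity [6, 7], also called *Universal Shifted Dissipativity* (USD) [1, 2], accounts for this by requiring a dissipation inequality around all equilibria at once. Koelewijn, Weiland and Tóth [1] give convex tests for this property in *Discrete Time* (DT) and name controller synthesis as the next step.

Two convex routes to synthesis have been developed. The first designs a controller for the differential form of the plant and integrates it along a path to the target [3–5]. This preserves the performance level, but the target must be known. The second works with the velocity form [2] and needs no target. Its performance guarantee is stated as a conjecture in [2], and the versions proved in [1, 2] cover exosystem-generated disturbances and carry a plant-dependent factor. Neither route tells us what the best equilibrium-free controller can achieve, or how much is lost by not knowing the equilibrium.

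Related questions arise in other areas. Velocity implementations of gain scheduling match linearizations at each operating point [8]. Passivation w.r.t. several equilibria has been characterized within a class of input-output transformations [9]. Supervisory and minimax adaptive control [10–12] provide stability or upper bounds on the gain for families of linear models, and online control methods bound the regret against the best steady state [13]. To our knowledge, there is no necessary and sufficient condition for equilibrium-free synthesis over all causal controllers, and no plant-independent bound on the loss.

We provide both, for detectable plants whose port is measured with one sample of delay and whose operating points are prescribed. The contributions are:

- **C1:** For $R\preceq 0$, strict equilibrium-free $(Q,S,R)$ synthesis is equivalent to uniform solvability of problems that each contain a *single* dissipation inequality. (Theorem 1)
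- **C2:** For every Lipschitz steady-state map, we determine the exact worst-case $\ell_2$-gain cost of not knowing the equilibrium. This yields the sharp factors $1$, $\sqrt2$ and $1+\sqrt2$, which do not depend on the dimensions, the nonlinearity or the number of operating points. (Theorems 2 and 3)
- **C3:** For convex operating ranges, we give an explicit realization with an explicit USD storage function. Under state feedback, it follows from a convex condition imposed on the whole space. (Theorem 4 and Corollary 2)

Several ingredients are borrowed. The condition in C1 is modeled on Blackwell's approachability theorem [14], and its proof follows the known link between approachability and regret minimization [15], using follow-the-leader on a strongly convex loss [16]. Our setting has unbounded signals and unrelated candidate controllers, and it needs a bounded deficit where approachability gives a sublinear one. The switching rule that overcomes this draws on supervisory control [10] and norm estimators [17]. The filter inequality behind C3 is the energy relation of the least-mean-squares algorithm [18], and the path-integral feedback is that of [3–5].

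Section 2 defines the synthesis problems and Section 3 gives the exact condition. Section 4 compares performance with and without knowledge of the equilibrium. Section 5 presents the convex design, Section 6 an example, and Section 7 the conclusions. The proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|e\|_T^2=\sum_{t=0}^{T-1}\|e(t)\|^2$. A *mixture* $\mu$ is a finitely supported probability measure. $\mathbb E_\mu$ is the expectation over $a\sim\mu$, with $\bar\mu=\mathbb E_\mu a$ and $\operatorname{Var}\mu=\mathbb E_\mu\|a-\bar\mu\|^2$. The point mass at $b$ is $[b]$. The symbol $\star$ marks blocks that follow by symmetry.

## 2 Equilibrium-Free Performance Specifications

### 2.1 Nonlinear plant

The plant is
$$
\begin{aligned}
x(t+1)&=f(x(t),u(t),w(t)), & z(t)&=h(x(t),u(t),w(t)),\\
y(t)&=g(x(t),w(t)), & m(t)&=g_{\rm m}(x(t),u(t),w(t)),
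\end{aligned}\tag{1}
$$
with state $x(t)\in\mathcal X\subseteq\mathbb R^{n_x}$, control $u(t)\in\mathcal U$, disturbance $w(t)\in\mathbb R^{n_w}$ and performance output $z(t)\in\mathbb R^{n_z}$. No regularity of the maps is assumed. The output $y$ is available immediately. The signal
$$v=\operatorname{col}(w,z,m)\in\mathbb R^{n_v},$$
which consists of the port and an auxiliary measurement $m$, is available one sample later. A *controller* is any sequence of maps
$$u(t)=K_t\big(y(0),\dots,y(t),v(0),\dots,v(t-1)\big).$$

The designer prescribes a nonempty set of equilibria of (1), called *operating points*. We label each by its value $a=\operatorname{col}(w_a,z_a,m_a)$ of $v$ and write $x_a$ for its state. The set $\mathscr A\subseteq\mathbb R^{n_v}$ of labels is closed, and all mixtures below are supported on $\mathscr A$.

**Assumption 1 (Detectability).** There are $d\ge1$ and $\lambda\in(0,1)$ such that every trajectory of (1) satisfies, for all $a\in\mathscr A$ and $T\ge0$,
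$$
\|x(T)-x_a\|^2\le d\lambda^T\|x(0)-x_a\|^2+d\sum_{t=0}^{T-1}\lambda^{T-1-t}\|v(t)-a\|^2. \tag{2}
$$

Under state feedback this holds automatically with $m(t)=x(t+1)$. Under output feedback, with $m=\operatorname{col}(u,y)$, it is exponential detectability w.r.t. the operating points. Applying (2) to a constant trajectory and letting $T\to\infty$ gives
$$
\|x_a-x_b\|^2\le \tfrac{d}{1-\lambda}\|a-b\|^2,\qquad a,b\in\mathscr A. \tag{3}
$$

The port is measured, for example, when $w$ is a reference and $z$ a measured error, or when $(w,z)$ are the local terminal variables of a network node. It can also be computed from the state if $f=f_0(x,u)+B_{\rm w}w$ and $B_{\rm w}$ has full column rank. Measuring $w$ does not reveal the operating point, because $w$ is an arbitrary signal.

### 2.2 Informed and equilibrium-free synthesis

We regard the supply function as a quadratic form in $v$:
$$s(v)=w^\top Qw+2w^\top Sz+z^\top Rz,\qquad R\preceq0,\qquad s_\rho(v):=s(v)-\rho\|v\|^2 .$$
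A controller is initialized for a nominal point $a_0\in\mathscr A$ and evaluated at a point $a\in\mathscr A$ through the strict dissipation inequality
$$
\sum_{t=0}^{T-1}s_\rho(v(t)-a)\ \ge\ -c\big(\|x(0)-x_a\|^2+\|a_0-a\|^2\big)\quad\text{for all }x(0),\,w,\,T. \tag{4}
$$

**Definition 1 (Synthesis problems).** The *informed problem* is solvable if there are $\rho,c>0$ such that, for each $a_0\in\mathscr A$, some controller achieves (4) for $a=a_0$. The *equilibrium-free problem* is solvable if there are $\rho,c>0$ such that, for each $a_0\in\mathscr A$, some controller achieves (4) for all $a\in\mathscr A$ simultaneously.

Inequality (4) is the summed form of strict USD with a quadratically bounded initial storage. It includes stability. Since $R\preceq0$, (2) and (4) bound $\|x-x_a\|_T^2$ by a constant times $\|w-w_a\|_T^2+\|x(0)-x_a\|^2+\|a_0-a\|^2$. In particular, $x(t)\to x_a$ whenever $w-w_a\in\ell_2$.

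## 3 Averaged Synthesis

### 3.1 Averaged dissipativity

Let $P(x,\mu):=\mathbb E_\mu\|x-x_a\|^2+\operatorname{Var}\mu$.

**Definition 2 (Averaged problem).** The *averaged problem* is solvable if there are $\rho,c>0$ such that, for each mixture $\mu$, some controller $K^\mu$ achieves
$$
\sum_{t=0}^{T-1}\mathbb E_\mu s_\rho(v(t)-a)\ \ge\ -c\,P(x(0),\mu)\quad\text{for all }x(0),\,w,\,T. \tag{5}
$$

The summand equals $s_\rho(v(t)-\bar\mu)+\mathbb E_\mu s_\rho(a-\bar\mu)$. Hence (5) is one classical dissipation inequality, with a constant offset and a known center $\bar\mu$ that need not be an equilibrium. The controllers $K^\mu$ need not share a storage function or a state space, and need not depend continuously on $\mu$.

**Lemma 1 (Steady-state condition).** If the averaged problem is solvable with margin $\rho$, then
$$
s(a-b)\ge\rho\|a-b\|^2\quad\text{for all }a,b\in\mathscr A. \tag{6}
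$$

*Proof.* See Appendix A.1.

### 3.2 Induced equilibrium-free dissipativity

**Theorem 1 (Exact synthesis condition).** Let Assumption 1 hold and let $R\preceq0$. The equilibrium-free problem is solvable if and only if the averaged problem is solvable.

*Proof.* See Appendix A.2.

The controller used for sufficiency has three parts. Let $\rho$ be as in (5), put $\eta=\rho/3$, take a small $\delta\in(0,1)$, and put $\epsilon=\delta^3$.

*Filter.* The measurements drive
$$
\xi(t+1)=\xi(t)+\epsilon\,(v(t)-\xi(t)),\qquad \xi(0)=a_0. \tag{7}
$$

*Leader.* For each $\xi$, fix a mixture $\mu(\xi)$ that minimizes
$$
J(\xi,\mu):=\mathbb E_\mu s_{2\eta}(\xi-a)+\eta\|\xi-\bar\mu\|^2, \tag{8}
$$
and write $\mu_t=\mu(\xi(t))$. The proof shows that a minimizer with at most $n_v+2$ atoms exists.

*Switching rule.* For $t\ge1$, let
$$
r(t)=\|v(t-1)-\xi(t-1)\|^2+\sum_{\tau=0}^{t-1}\lambda^{t-1-\tau}\,\mathbb E_{\mu_t}\|v(\tau)-a\|^2 . \tag{9}
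$$
Set $t_0=0$, and let $t_{k+1}$ be the first $t>t_k$, if there is one, with
$$
r(t)\le\delta\,\Sigma_k(t),\qquad \Sigma_k(t):=\sum_{\tau=t_k+1}^{t}r(\tau). \tag{10}
$$
At time $t_k$, start a fresh copy of $K^{\mu_{t_k}}$ and use it for $t_k\le t<t_{k+1}$.

Rule (10) permits a restart only when it is cheap compared with the energy seen since the previous one. A disturbance can postpone the restart only by making that energy grow geometrically. The most recent samples then dominate, and the slow filter has had little time to react to them.

**Remark 1.** The signal $e=v-\xi$ obeys $e(t+1)=(1-\epsilon)e(t)+v(t+1)-v(t)$. For $\epsilon=1$ it is the time difference underlying the velocity form of [1]. For $\epsilon=0$ it is the deviation from a known equilibrium. The controller works between these two cases. It is discontinuous in general, and Theorem 1 asserts (4) without asserting a continuous storage function. Section 5 supplies one under additional structure.

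### 3.3 Lossless synthesis

We call $\mathscr C=\{(w_a,z_a):a\in\mathscr A\}$ the *characteristic* of the plant.

**Corollary 1 (Convex characteristic).** Let Assumption 1 hold, let $R\preceq0$, and let $\mathscr C$ be convex. The equilibrium-free problem is solvable if and only if the informed problem is solvable and (6) holds for some $\rho>0$.

*Proof.* See Appendix A.3.

This covers regulation ($z_a=0$) and passivation with an affine steady-state map, over convex operating ranges. The dynamics and the map $w_a\mapsto x_a$ may be nonlinear.

## 4 The relation between informed and equilibrium-free performance

We now take $s(v)=\gamma^2\|w\|^2-\|z\|^2$. Let $\gamma_{\rm in}$ and $\gamma_{\rm ef}$ be the infima of the levels $\gamma>0$ at which the informed and the equilibrium-free problem are solvable. By Theorem 1 and Lemma 1, the next assumption is necessary for $\gamma_{\rm ef}<\infty$.

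**Assumption 2 (Lipschitz operating points).** There is a $\kappa\ge1$ with $\|a-b\|\le\kappa\|w_a-w_b\|$ for all $a,b\in\mathscr A$.

Under this assumption, $\mathscr W=\{w_a:a\in\mathscr A\}$ is closed and $\mathscr C$ is the graph of a Lipschitz *steady-state map* $\varphi:\mathscr W\to\mathbb R^{n_z}$. Let $L$ be its smallest Lipschitz constant.

For a mixture $\mu$, let $\bar w,\bar z$ be the means and $\sigma_w^2,\sigma_z^2$ the variances of $w_a,z_a$. The distance of the mean from the characteristic is measured by
$$
\theta_\gamma(\mu):=\min_{\omega\in\mathscr W}\ \big(\|\varphi(\omega)-\bar z\|+\gamma\|\omega-\bar w\|\big). \tag{11}
$$
Define $\Pi(\gamma)$ as the infimum of all $\Gamma>\gamma$ such that
$$
\frac{\Gamma^2}{\Gamma^2-\gamma^2}\,\theta_\gamma(\mu)^2+\sigma_z^2\ \le\ \Gamma^2\sigma_w^2\quad\text{for every mixture }\mu. \tag{12}
$$
Condition (12) is preserved when $\Gamma$ increases. It involves only $\gamma$ and the static map $\varphi$.

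**Theorem 2 (Exact worst-case price).** Let $\gamma>0$, and let $\varphi$ be a Lipschitz map on a nonempty closed set $\mathscr W$. Over all plants that satisfy Assumptions 1 and 2, have steady-state map $\varphi$, and have $\gamma_{\rm in}\le\gamma$,
$$\sup\gamma_{\rm ef}=\Pi(\gamma).$$
The supremum is the same over plants with full information $y=\operatorname{col}(x,w)$.

*Proof.* See Appendix A.4.

**Theorem 3 (Sharp universal factors).** Let Assumptions 1 and 2 hold and let $\gamma_{\rm in}<\infty$. Then $\gamma_{\rm ef}\ge\max\{\gamma_{\rm in},L\}$, and:

1. If $\mathscr W$ is convex and $\varphi$ is affine, then $\gamma_{\rm ef}=\max\{\gamma_{\rm in},L\}$.
2. If $\mathscr W$ is convex, then
$$\gamma_{\rm ef}\le\sqrt{\gamma_{\rm in}^2+L^2}\ \le\ \sqrt2\,\max\{\gamma_{\rm in},L\}.$$
3. For arbitrary $\mathscr W$,
$$\gamma_{\rm ef}\le\frac{\gamma_{\rm in}+L+\sqrt{\gamma_{\rm in}^2+L^2}}{\sqrt2}\ \le\ (1+\sqrt2)\max\{\gamma_{\rm in},L\}.$$

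For $\gamma_{\rm in}>0$, the first bound in item 2 cannot be improved when $L\le\gamma_{\rm in}$, and the first bound in item 3 cannot be improved for any $L$. For every nonconvex characteristic, the equality in item 1 fails for some plant.

*Proof.* See Appendix A.5.

Item 3 applies in particular to a finite grid of design points, and its bound does not grow with the size of the grid. The extremal plants in the proofs have constrained inputs and may have discontinuous output maps. Section 6 shows that the factor $\sqrt2$ is also attained by an unconstrained real-analytic plant with one state.

**Remark 2.** Measurement of the port cannot be dropped. Take $z=w_1-u$ and $y=w_1+Nw_2$ with $N>0$, and the operating points $w=(\omega,0)$, $u=\omega$, $\omega\in\mathbb R$. Then $L=0$, and the informed law $u\equiv\omega$ has gain $1$. A controller that sees only $y$ must give $u(t)\to1$ for $w\equiv(1,0)$. It then does the same for $w\equiv(0,1/N)$, so its gain at $\omega=0$ is at least $N$.

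## 5 Convex Equilibrium-Free Synthesis

When the informed designs share a metric, the bound in item 2 of Theorem 3 can be approached without switching. Let $\mathscr W$ be closed and convex, and let $\varphi$ be $L$-Lipschitz. Consider controllers indexed by $\omega\in\mathscr W$ on a common state space, possibly using dynamic output feedback. Write the closed loops as
$$\chi(t+1)=F(\chi(t),w(t),\omega),\qquad z(t)=H(\chi(t),w(t),\omega).$$

**Condition 1.** There is a metric $D$, bounded above and below by positive multiples of the Euclidean distance, together with points $\chi_\omega$ and constants $\beta,\gamma,\ell>0$, such that $D(\chi_\omega,\chi_{\omega'})\le\ell\|\omega-\omega'\|$ and, for all $\chi,w,\omega$,
$$
(1+\beta)D\big(F(\chi,w,\omega),\chi_\omega\big)^2-D(\chi,\chi_\omega)^2\le\gamma^2\|w-\omega\|^2-\|H(\chi,w,\omega)-\varphi(\omega)\|^2 . \tag{13}
$$

We schedule this family by the projected filter
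$$
\omega(t+1)=\operatorname{proj}_{\mathscr W}\big(\omega(t)+\epsilon\,(w(t)-\omega(t))\big),\qquad\omega(0)\in\mathscr W,\quad 0<\epsilon<1. \tag{14}
$$

**Theorem 4 (Filter realization).** Let $\mathscr W$ be closed and convex and let Condition 1 hold. Put
$$\gamma_\epsilon^2=\frac{\gamma^2+(1+1/\beta)\ell^2\epsilon^2}{1-\epsilon},\qquad \Gamma_\epsilon^2=\gamma_\epsilon^2+L^2 .$$
For every $w_*\in\mathscr W$, the point $(\chi_{w_*},w_*)$ is a globally exponentially stable equilibrium of the scheduled loop under $w\equiv w_*$. Moreover, the function
$$
\mathcal V(\chi,\omega;w_*)=\Gamma_\epsilon^2\Big(\gamma_\epsilon^{-2}D(\chi,\chi_\omega)^2+\epsilon^{-1}\|\omega-w_*\|^2\Big) \tag{15}
$$
is continuous, has positive quadratic upper and lower bounds around this equilibrium, and satisfies along all trajectories
$$\mathcal V(t+1)-\mathcal V(t)\le\Gamma_\epsilon^2\|w(t)-w_*\|^2-\|z(t)-\varphi(w_*)\|^2 .$$

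*Proof.* See Appendix A.6.

The loop is thus USD in the sense of [1, Definition 3] w.r.t. these equilibria, which are all of its equilibria if $\mathscr W=\mathbb R^{n_w}$. No exosystem or rate bound on $w$ is needed. As $\epsilon\to0$, the gain bound tends to $\sqrt{\gamma^2+L^2}$, while the storage due to a wrong initial guess grows as $1/\epsilon$.

Condition 1 can be enforced through the differential form. Below, subscripts on $f$ and $h$ denote Jacobians at $(x,u,w)$.

**Corollary 2 (Convex state-feedback condition).** Let $f,h$ be continuously differentiable, with $\mathcal X=\mathbb R^{n_x}$, $\mathcal U=\mathbb R^{n_u}$ and $y=x$. Let $\mathscr W$ be convex and let Assumptions 1 and 2 hold. Suppose there are $\alpha_1,\alpha_2,\beta,\gamma>0$, a smooth symmetric $W(x)$ with $\alpha_1I\preceq W(x)\preceq\alpha_2I$, and a smooth bounded $Y(x,u)$, such that for all $(x,u,w)$
$$
\begin{bmatrix}
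W(x)&\star&\star&\star\\
0&\gamma^2I&\star&\star\\
f_xW(x)+f_uY(x,u)&f_w&\frac{1}{1+\beta}W(f(x,u,w))&\star\\
h_xW(x)+h_uY(x,u)&h_w&0&I
\end{bmatrix}\succeq0. \tag{16}
$$
Then a family of static state feedbacks satisfies Condition 1 with these $\beta,\gamma$, and with $\chi_\omega$ equal to the prescribed operating states. Hence Theorem 4 applies.

*Proof.* See Appendix A.7.

For fixed $\beta$, (16) is affine in $(W,Y,\gamma^2)$. It can be treated with the linear parameter-varying techniques used in [1, Section 6].

## 6 Example

Let $\psi(p)=\sqrt{1+p^2}-1$ and consider the scalar plant
$$
x(t+1)=u(t),\qquad z(t)=\psi(x(t))-\psi(w(t)-x(t)), \tag{17}
$$
with $y=\operatorname{col}(x,w)$ and $m=u$. The state is required to track constant values of $w$. The operating points are therefore $x=u=w=\omega\in\mathbb R$, so that $\varphi=\psi$ and $L=1$.

The informed law $u\equiv\omega$ gives
$$\|z-\psi(\omega)\|_T\le\|w-\omega\|_T+2|x(0)-\omega|,$$
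so $\gamma_{\rm in}\le1$. Theorem 3 then gives $\gamma_{\rm ef}\le\sqrt2$. Since $|h_x|\le2$ and $|h_w|\le1$, condition (16) holds for every $\gamma>1$ with $Y=0$ and $W=(1-\gamma^{-2})/4$. The resulting controller is the linear filter (14) with $u(t)=\omega(t)$, and its gain bound can be made arbitrarily close to $\sqrt2$.

No controller does better. Fix $p>0$, and choose $w(t)=-p$ if $x(t)\ge0$ and $w(t)=p$ otherwise. The function $\psi$ is even and convex with $\psi(0)=0$, so
$$z(t)=\psi(|x(t)|)-\psi(|x(t)|+p)\le-\psi(p).$$
Both operating points $\omega=\pm p$ have output $\psi(p)$. At every step, the average of their supplies at level $\Gamma$ is therefore at most $2\Gamma^2p^2-4\psi(p)^2$. If $\Gamma<\sqrt2$, this is negative for large $p$, and (4) fails at one of the two points. Hence
$$\gamma_{\rm ef}=\sqrt2 .$$
For this plant, the differential test and the steady-state condition both allow every level above $1$. Yet no causal controller achieves a level below $\sqrt2$ at the prescribed operating points.

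## 7 Conclusions

For detectable DT plants with a measured port and $R\preceq0$, strict equilibrium-free synthesis reduces exactly to averaged problems with one dissipation inequality each. The worst-case cost of not knowing the equilibrium depends only on the informed gain and the steady-state map. It is at most a factor $1+\sqrt2$ above the larger of the informed and the static gain, at most $\sqrt2$ on convex operating ranges, and absent for convex characteristics. Regional versions of (16) and an exact condition for partially measured ports remain open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Take $\mu=(1-\alpha)[a]+\alpha[b]$ with $0<\alpha<1$, and run $K^\mu$ with $x(0)=x_a$ and $w\equiv w_a$. The vector $e=v(t)-a$ has zero $w$-component, so $s_\rho(e)\le-\rho\|e\|^2$. Let $N$ be the norm of the matrix of $s_\rho$. Each summand of (5) is at most
$$
-\rho\|e\|^2+2\alpha N\|e\|\,\|a-b\|+\alpha s_\rho(a-b)\ \le\ \frac{\alpha^2N^2}{\rho}\|a-b\|^2+\alpha s_\rho(a-b).
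$$
The sum in (5) is bounded below as $T\to\infty$, so the right-hand side is nonnegative. Dividing by $\alpha$ and letting $\alpha\to0$ gives (6). ∎

### A.2 Proof of Theorem 1

**Necessity.** Given $\mu$, let $a_0$ be an atom of $\mu$ closest to $\bar\mu$. Then
$$\mathbb E_\mu\|a_0-a\|^2=\|a_0-\bar\mu\|^2+\operatorname{Var}\mu\le2\operatorname{Var}\mu.$$
Averaging (4) over $a\sim\mu$ gives (5) with constant $2c$.

**Sufficiency.** We use the controller (7)–(10). It is admissible because $\xi(t)$ and $r(t)$ depend only on $a_0$ and $v(0),\dots,v(t-1)$. Let $N$ bound the norms of the matrices of $s_\eta$ and $s_{2\eta}$. The letter $C$ denotes constants that depend only on $N,\eta,c,d,\lambda$, and in particular not on $\delta$. Fix the evaluation point $b\in\mathscr A$.

*Step 1: The leader exists.* Lemma 1 gives $s_{2\eta}(a-b)\ge\eta\|a-b\|^2$. Expanding $s_{2\eta}((\xi-b)-(a-b))$ and using Young's inequality gives
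$$
s_{2\eta}(\xi-a)\ge s_{2\eta}(\xi-b)-\frac{2N^2}{\eta}\|\xi-b\|^2+\frac\eta2\|a-b\|^2,\qquad a\in\mathscr A. \tag{18}
$$
The value $J(\xi,\mu)$ depends on $\mu$ only through $\mathbb E_\mu(a,s_{2\eta}(\xi-a))\in\mathbb R^{n_v+1}$. By Carathéodory's theorem, we can take a minimizing sequence of mixtures with at most $n_v+2$ atoms. Their second moments are bounded by (18).

Pass to a subsequence along which the weights converge and each atom either converges or escapes to infinity. For an escaping atom, both its weight and its weight times its norm tend to zero. By (18), its contribution to $\mathbb E_\mu s_{2\eta}(\xi-a)$ is eventually nonnegative. Since $\mathscr A$ is closed, the limits of the remaining atoms and weights form a minimizer.

*Step 2: A potential for the filter.* We have
$$
J(v,\mu)=s_\eta(v-\bar\mu)+\mathbb E_\mu s_{2\eta}(a-\bar\mu),\qquad J(v,\mu)\ge\mathbb E_\mu s_\rho(v-a). \tag{19}
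$$
Thus $J(v,[b])=s_\eta(v-b)$. Also, $v\mapsto J(v,\nu)-J(v,\mu)$ is affine, with Lipschitz constant at most $2N\|\bar\nu-\bar\mu\|$. Define
$$\Lambda_\xi(v):=s_\eta(v-b)-J(v,\mu(\xi)),\qquad \Psi(\xi):=\Lambda_\xi(\xi).$$
Then $\Lambda_\xi$ is affine, and $\Psi\ge0$ by minimality. Averaging (18) over $\mu(\xi)$ gives
$$
\Psi(\xi)+\frac\eta2\,\mathbb E_{\mu(\xi)}\|a-b\|^2\le\Big(\eta+\frac{2N^2}{\eta}\Big)\|\xi-b\|^2. \tag{20}
$$

Let $\mu=\mu(\xi)$, let $\nu$ be any mixture, and put $\Delta=\|\bar\nu-\bar\mu\|$. By (8),
$$J(\xi,(1-\alpha)\mu+\alpha\nu)=(1-\alpha)J(\xi,\mu)+\alpha J(\xi,\nu)-\eta\alpha(1-\alpha)\Delta^2 .$$
Minimality of $\mu$ and $\alpha\to0$ give $J(\xi,\nu)-J(\xi,\mu)\ge\eta\Delta^2$. Hence, for any $\xi'$,
$$J(\xi',\nu)-J(\xi',\mu)\ge\eta\Delta^2-2N\Delta\|\xi'-\xi\|\ge-\frac{N^2}{\eta}\|\xi'-\xi\|^2 .$$
The choice $\nu=\mu(\xi')$ yields
$$
\Lambda_\xi(\xi')\ge\Psi(\xi')-\frac{N^2}{\eta}\|\xi'-\xi\|^2. \tag{21}
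$$

*Step 3: Energy estimates.* Fix a closed-loop trajectory and $T\ge1$, and put
$$\mathcal E=\|v-b\|_T^2,\qquad \mathcal B=\|x(0)-x_b\|^2+\|a_0-b\|^2 .$$
By convexity, $\|\xi(t+1)-b\|^2\le(1-\epsilon)\|\xi(t)-b\|^2+\epsilon\|v(t)-b\|^2$. Therefore
$$
\max_{t\le T}\|\xi(t)-b\|^2\le\mathcal B+\epsilon\mathcal E,\qquad\sum_{t=0}^T\|\xi(t)-b\|^2\le\mathcal E+\mathcal B/\epsilon. \tag{22}
$$
By (20), $\mathbb E_{\mu_t}\|v(\tau)-a\|^2\le2\|v(\tau)-b\|^2+C\|\xi(t)-b\|^2$. Inserting this in (9) and using (22) gives
$$
\mathcal R:=\sum_{t=1}^Tr(t)\le C(\mathcal E+\mathcal B/\epsilon). \tag{23}
$$
Let $t_0,\dots,t_n$ be the restart times smaller than $T$. For the rest of the proof, redefine $t_{n+1}:=T$ and let $I_k=\{t_k,\dots,t_{k+1}-1\}$. Then $\sum_{k=0}^n\Sigma_k(t_{k+1})=\mathcal R$.

*Step 4: The cost of restarting.* Let $P_k=P(x(t_k),\mu_{t_k})$. By (3) and (20), $P_0\le C\mathcal B$. For $k\ge1$, we have $\operatorname{Var}\mu_{t_k}\le\mathbb E_{\mu_{t_k}}\|v(t_k-1)-a\|^2\le r(t_k)$. Averaging (2) over $\mu_{t_k}$ then gives
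$$P_k\le d\lambda^{t_k}\,\mathbb E_{\mu_{t_k}}\|x(0)-x_a\|^2+(d+1)\,r(t_k).$$
The expectation is at most $C(\mathcal B+\epsilon\mathcal E)$ by (3), (20) and (22). By (10), $\sum_{k=1}^nr(t_k)\le\delta\mathcal R$. Applying (5) on each $I_k$ and using (19), we obtain
$$
\sum_{k=0}^n\sum_{t\in I_k}J(v(t),\mu_{t_k})\ge-c\sum_{k=0}^nP_k\ge-C(\mathcal B+\epsilon\mathcal E+\delta\mathcal R). \tag{24}
$$

*Step 5: The cost of waiting.* For $t_k<t<t_{k+1}$, the test (10) fails, so $\Sigma_k(t-1)\le(1-\delta)\Sigma_k(t)$. Since $\Sigma_k$ is nondecreasing,
$$
\Sigma_k(\tau)\le(1-\delta)^{t-1-\tau}\,\Sigma_k(t),\qquad t_k<\tau<t\le t_{k+1}. \tag{25}
$$
By (7) and (9), $\|\xi(\tau)-\xi(\tau-1)\|\le\epsilon\sqrt{r(\tau)}\le\epsilon\sqrt{\Sigma_k(\tau)}$ for $\tau>t_k$. Summing, and using (25) and $1-\sqrt{1-\delta}\ge\delta/2$, gives
$$\|\xi(t)-\xi(t_k)\|\le\frac{3\epsilon}{\delta}\sqrt{\Sigma_k(t)},\qquad t_k<t\le t_{k+1}.$$
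A second use of (25), together with $\epsilon=\delta^3$, gives
$$
\sum_{t\in I_k}\|\xi(t)-\xi(t_k)\|^2+\frac1\epsilon\|\xi(t_{k+1})-\xi(t_k)\|^2\le\Big(\frac{9\epsilon^2}{\delta^3}+\frac{9\epsilon}{\delta^2}\Big)\Sigma_k(t_{k+1})\le18\,\delta\,\Sigma_k(t_{k+1}). \tag{26}
$$

Write $\Lambda_k=\Lambda_{\xi(t_k)}$. Because $\Lambda_k$ is affine, (7) implies
$$\Lambda_k(v(t))=\Lambda_k(\xi(t))+\frac1\epsilon\big(\Lambda_k(\xi(t+1))-\Lambda_k(\xi(t))\big).$$
We sum this over $I_k$ and use $\Lambda_k(\xi(t_k))=\Psi(\xi(t_k))$, (21), $\Psi\ge0$ and (26). The result is
$$
\sum_{t\in I_k}\Lambda_k(v(t))\ge\frac1\epsilon\big(\Psi(\xi(t_{k+1}))-\Psi(\xi(t_k))\big)-C\delta\,\Sigma_k(t_{k+1}). \tag{27}
$$

*Step 6: Conclusion.* On $I_k$ we have $s_\eta(v(t)-b)=J(v(t),\mu_{t_k})+\Lambda_k(v(t))$. Add (24) to the sum of (27) over $k$. Using $\Psi(\xi(T))\ge0$, $\Psi(a_0)\le C\mathcal B$ and (23), we get
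$$\sum_{t=0}^{T-1}s_\eta(v(t)-b)\ge-C\delta\,\mathcal E-C\mathcal B/\epsilon .$$
Choose $\delta$ with $C\delta\le\eta/2$. This choice does not depend on $a_0$, $b$, $T$ or the trajectory. Then (4) holds at every $b\in\mathscr A$, with margin $\eta/2$ and constant $C/\epsilon$. ∎

### A.3 Proof of Corollary 1

Necessity follows from Definition 1, Theorem 1 and Lemma 1. For sufficiency, let $\rho$ be valid both in (6) and in the informed problem. Since $R\preceq0$, (6) gives $\|a-b\|\le\kappa\|w_a-w_b\|$ with $\kappa=\max\{1,(\|Q\|+2\|S\|)/\rho\}$.

Given $\mu$, convexity of $\mathscr C$ provides $b\in\mathscr A$ with $(w_b,z_b)=\mathbb E_\mu(w_a,z_a)$. Then $\mathbb E_\mu\|a-b\|^2\le\kappa^2\operatorname{Var}\mu$. The form $s$ depends only on $(w,z)$. Hence, for independent $a,a'\sim\mu$,
$$\mathbb E_\mu s(v-a)=s(v-b)+\tfrac12\mathbb E\,s(a-a')\ge s(v-b)+\rho\operatorname{Var}\mu .$$
Also, $\mathbb E_\mu\|v-a\|^2\le2\|v-b\|^2+2\kappa^2\operatorname{Var}\mu$. It follows that $\mathbb E_\mu s_{\rho'}(v-a)\ge s_\rho(v-b)$ with $\rho'=\rho/(2\kappa^2)$.

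By (3), $\|x(0)-x_b\|^2\le CP(x(0),\mu)$ with $C$ independent of $\mu$. So the informed controller for $b$ achieves (5) with uniform constants, and Theorem 1 applies. ∎

### A.4 Proof of Theorem 2

Every mixture satisfies
$$
\sigma_z\le L\sigma_w,\qquad \theta_\gamma(\mu)\le\sigma_z+\gamma\sigma_w\le(L+\gamma)\sigma_w. \tag{28}
$$
The first inequality follows by writing each variance as half the mean squared distance between two independent samples. The second follows by averaging the objective of (11) over $\omega=w_a$, $a\sim\mu$. In particular, $\Pi(\gamma)$ is finite.

**Upper bound.** Let $\Gamma'>\Pi(\gamma)$, and pick $\Gamma\in(\gamma,\Gamma')$ satisfying (12). For $\tau>1$ we have $\theta_{\tau\gamma}\le\tau\theta_\gamma$, so the pair $(\tau\gamma,\tau\Gamma)$ also satisfies (12). Taking $\tau$ close to $1$, we may assume that the informed problem is solvable at level $\gamma$ itself.

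Given $\mu$, let $b\in\mathscr A$ be such that $w_b$ attains $\theta=\theta_\gamma(\mu)$, and use the informed controller for $b$. Below, $C$ does not depend on $\mu$, $T$ or the trajectory. Put $P=P(x(0),\mu)$ and
$$X^2=\mathbb E_\mu\|w-w_a\|_T^2=\|w-\bar w\|_T^2+T\sigma_w^2,\qquad Z^2=\mathbb E_\mu\|z-z_a\|_T^2=\|z-\bar z\|_T^2+T\sigma_z^2 .$$
By (28), $\|w_b-\bar w\|\le C\sigma_w$. Assumption 2 and (3) then give $\mathbb E_\mu\|a-b\|^2\le C\sigma_w^2$ and $\|x(0)-x_b\|^2\le CP$. The informed inequality therefore implies
$$
\|z-z_b\|_T^2+\rho\|v-b\|_T^2\le\gamma^2\|w-w_b\|_T^2+CP. \tag{29}
$$
By the triangle inequality,
$$\|z-\bar z\|_T\le\gamma\|w-\bar w\|_T+\sqrt T\,\theta+C\sqrt P.$$
The Cauchy–Schwarz inequality and (12) give
$$\big(\gamma\|w-\bar w\|_T+\sqrt T\theta\big)^2+T\sigma_z^2\le\Gamma^2\|w-\bar w\|_T^2+T\Big(\frac{\Gamma^2\theta^2}{\Gamma^2-\gamma^2}+\sigma_z^2\Big)\le\Gamma^2X^2 .$$
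Thus $Z\le\Gamma X+C\sqrt P$. Inequality (29) also gives $\mathbb E_\mu\|v-a\|_T^2\le C(X^2+P)$. Since $\Gamma'>\Gamma$, there are $\rho',c'>0$, independent of $\mu$, with
$$\Gamma'^2X^2-Z^2-\rho'\,\mathbb E_\mu\|v-a\|_T^2\ge-c'P.$$
This is (5) at level $\Gamma'$. Theorem 1 gives $\gamma_{\rm ef}\le\Gamma'$.

**Lower bound.** Fix a mixture on the characteristic, with means $\bar w,\bar z$. For each $x\in\mathscr W$, choose a unit vector $\vartheta(x)$ with $\varphi(x)-\bar z=\|\varphi(x)-\bar z\|\,\vartheta(x)$. Consider the plant with $\mathcal X=\mathcal U=\mathscr W$ and
$$x(t+1)=u(t),\qquad z=\varphi(x)+\gamma\|w-x\|\,\vartheta(x),\qquad y=\operatorname{col}(x,w),\qquad m=u .$$
Its operating points $x=u=w=\omega\in\mathscr W$ satisfy Assumptions 1 and 2 and have steady-state map $\varphi$. The law $u\equiv\omega$ gives
$$\|z-\varphi(\omega)\|_T\le\gamma\|w-\omega\|_T+(L+\gamma)\|x(0)-\omega\|,$$
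so $\gamma_{\rm in}\le\gamma$. Taking $x(0)=\omega$ and $T=1$ shows that $\gamma_{\rm ef}\ge\gamma_{\rm in}\ge\gamma$. This settles the case $\Pi(\gamma)=\gamma$.

Otherwise, let $\gamma<\Gamma<\Pi(\gamma)$, and build the plant from a mixture $\mu$ that violates (12). Put $\theta=\theta_\gamma(\mu)$ and $p=\gamma\theta/(\Gamma^2-\gamma^2)$. Against any controller, choose $w(t)=\bar w+p\,n(t)$, where $n(t)$ is a unit vector with $\bar w-x(t)=\|\bar w-x(t)\|\,n(t)$. This is well defined because $x(t)$ is determined before $w(t)$. Then
$$\|z(t)-\bar z\|=\|\varphi(x(t))-\bar z\|+\gamma\|x(t)-\bar w\|+\gamma p\ge\theta+\gamma p .$$
At every step, the averaged supply at level $\Gamma$ is therefore at most
$$\Gamma^2(p^2+\sigma_w^2)-(\theta+\gamma p)^2-\sigma_z^2=\Gamma^2\sigma_w^2-\sigma_z^2-\frac{\Gamma^2\theta^2}{\Gamma^2-\gamma^2}<0 .$$
So the accumulated supply is unbounded below for some atom of $\mu$, and $\gamma_{\rm ef}\ge\Gamma$. ∎

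### A.5 Proof of Theorem 3

Definition 1 gives $\gamma_{\rm ef}\ge\gamma_{\rm in}$. Theorem 1 and Lemma 1 give $\gamma_{\rm ef}\ge L$. By Theorem 2, it remains to evaluate $\Pi(\gamma)$ for $\gamma>0$. The case $\gamma_{\rm in}=0$ follows by letting $\gamma\to0$.

*Item 1.* Here $\theta_\gamma=0$, so (28) gives $\Pi(\gamma)\le\max\{\gamma,L\}$.

*Item 2.* By item 1 we may assume $L>0$. Choosing $\omega=\bar w$ in (11) gives
$$\theta_\gamma^2+\sigma_z^2\le\|\varphi(\bar w)-\bar z\|^2+\sigma_z^2=\mathbb E_\mu\|\varphi(\bar w)-z_a\|^2\le L^2\sigma_w^2 .$$
For $\Gamma^2=\gamma^2+L^2$, the left-hand side of (12) is thus at most $(\Gamma^2/L^2)(\theta_\gamma^2+\sigma_z^2)\le\Gamma^2\sigma_w^2$.

For sharpness, let $L\le\gamma$. Take $\varphi(\omega)=L|\omega|$ on $\mathbb R$ and the uniform mixture on $\omega=\pm1$. Then $\sigma_w=1$, $\sigma_z=0$ and
$$\theta_\gamma=\min_\omega\big(L\,\big||\omega|-1\big|+\gamma|\omega|\big)=L .$$
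Hence (12) forces $\Gamma^2\ge\gamma^2+L^2$.

*Item 3.* By (28), condition (12) holds whenever
$$
\frac{\Gamma^2(L+\gamma)^2}{\Gamma^2-\gamma^2}+L^2\le\Gamma^2. \tag{30}
$$
By monotonicity, equality holds at exactly one $\Gamma>\gamma$. Clearing the denominator turns the equality into $(\Gamma^2-\gamma L)^2=2(\gamma^2+L^2)\Gamma^2$, which is solved by
$$\Gamma=\frac{\gamma+L+\sqrt{\gamma^2+L^2}}{\sqrt2}>\gamma.$$
For sharpness, take $\mathscr W=\{-1,1\}$, $\varphi(\omega)=L\omega$ and the uniform mixture. Then $\sigma_w=1$, $\sigma_z=L$ and $\theta_\gamma=L+\gamma$, so (12) requires (30). Setting $L=\gamma$ in the two examples gives the factors $\sqrt2$ and $1+\sqrt2$.

*Nonconvex characteristic.* If the closed set $\mathscr C$ is not convex, some two-point mixture has $\theta_\gamma>0$. Then (12) fails for all $\Gamma$ close to $\gamma$, so $\Pi(\gamma)>\gamma$. For $\gamma\ge L$, Theorem 2 provides a plant with $\gamma_{\rm ef}>\gamma\ge\max\{\gamma_{\rm in},L\}$. ∎

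### A.6 Proof of Theorem 4

A superscript $+$ denotes the next sample. The projection is nonexpansive and fixes $\omega$ and $w_*$. Hence $\|\omega^+-\omega\|\le\epsilon\|w-\omega\|$ and
$$
\|\omega^+-w_*\|^2\le(1-\epsilon)\|\omega-w_*\|^2+\epsilon\|w-w_*\|^2-\epsilon(1-\epsilon)\|w-\omega\|^2. \tag{31}
$$
Put $U=D(\chi,\chi_\omega)^2$. The triangle inequality, Young's inequality and (13) give
$$
\begin{aligned}
U^+&\le(1+\beta)D(\chi^+,\chi_\omega)^2+(1+1/\beta)\ell^2\epsilon^2\|w-\omega\|^2\\
&\le U+(1-\epsilon)\gamma_\epsilon^2\|w-\omega\|^2-\|z-\varphi(\omega)\|^2 .
\end{aligned}\tag{32}
$$
When (31) and (32) are combined with the weights in (15), the terms in $\|w-\omega\|^2$ cancel. This leaves
$$\mathcal V^+-\mathcal V\le\Gamma_\epsilon^2\|w-w_*\|^2-\Gamma_\epsilon^2\big(\gamma_\epsilon^{-2}\|z-\varphi(\omega)\|^2+\|\omega-w_*\|^2\big).$$
By the Cauchy–Schwarz inequality, the subtracted term is at least
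$$\big(\|z-\varphi(\omega)\|+L\|\omega-w_*\|\big)^2\ge\|z-\varphi(w_*)\|^2 .$$
This proves the dissipation inequality. Continuity and the quadratic bounds follow from the equivalence of $D$ to the Euclidean distance and from $|D(\chi,\chi_\omega)-D(\chi,\chi_{\omega'})|\le\ell\|\omega-\omega'\|$.

For $w\equiv w_*$, we have $\|\omega^+-w_*\|\le(1-\epsilon)\|\omega-w_*\|$ and, by (13),
$$\sqrt{U^+}\le(1+\beta)^{-1/2}\sqrt U+(\gamma+\ell\epsilon)\|\omega-w_*\| .$$
Hence $(\chi_{w_*},w_*)$ is a globally exponentially stable equilibrium. ∎

### A.7 Proof of Corollary 2

Let $M=W^{-1}$ and $G=YW^{-1}$, and write $\|p\|_M^2=p^\top Mp$. A Schur complement and a congruence transformation turn (16) into
$$
(1+\beta)\|(f_x+f_uG)p+f_wq\|^2_{M(f)}+\|(h_x+h_uG)p+h_wq\|^2\le\|p\|_{M(x)}^2+\gamma^2\|q\|^2 \tag{33}
$$
for all vectors $p,q$. Let $D$ be the Riemannian distance of $M$. It is equivalent to the Euclidean distance and therefore complete. Denote by $(x_\omega,u_\omega)$ the state and control of the operating point with disturbance $\omega$. By (3) and Assumption 2, $\omega\mapsto x_\omega$ is Lipschitz.

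By the Hopf–Rinow theorem, any two points of a complete connected Riemannian manifold are joined by a minimizing geodesic. Given $x$ and $\omega$, select such a geodesic $\hat x:[0,1]\to\mathbb R^{n_x}$ from $x_\omega$ to $x$, and solve
$$\hat u'=G(\hat x,\hat u)\,\hat x',\qquad\hat u(0)=u_\omega .$$
The solution exists on $[0,1]$ because $G$ is smooth and bounded. The feedback is $u=\hat u(1)$, which depends only on $x$ and $\omega$.

For any $w$, let $\hat w(\tau)=\omega+\tau(w-\omega)$, and integrate (33) along $(\hat x,\hat u,\hat w)$ with $p=\hat x'$ and $q=w-\omega$. The right-hand side integrates to $D(x,x_\omega)^2+\gamma^2\|w-\omega\|^2$. On the left, the two vectors are the derivatives of the curves $f(\hat x,\hat u,\hat w)$ and $h(\hat x,\hat u,\hat w)$. These curves join $x_\omega$ to $f(x,u,w)$ and $\varphi(\omega)$ to $h(x,u,w)$, respectively. The energy of a curve on $[0,1]$ is at least the squared distance between its endpoints. This gives (13) with $\chi=x$ and $\chi_\omega=x_\omega$. ∎
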